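# Short proofs of the facet theorems for the cardinality constrained quadratic knapsack and quadratic selective travelling salesman polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Mak and Thomadsen (2006) studied the quadratic selective travelling salesman polytope of the complete graph on $n$ nodes, with the empty cycle and all cycles of at most $b$ nodes feasible. They found its dimension for $n\ge5$ and $b\ge4$ and, under further size conditions, five classes of facets. Their proofs depend on rank computations and on a separate determination of coefficients for each class. We prove the same theorems, under the same hypotheses, from two short lemmas about triangles and 4-cycles. No computation is needed. We also give short proofs of their results on the cardinality constrained quadratic knapsack polytope.

**Keywords** Quadratic selective travelling salesman · Quadratic knapsack · Facets · Chords

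## 1. Introduction

The Quadratic Selective Travelling Salesman Problem (QSTSP) asks for a most profitable cycle on at most $b$ nodes. Each edge used has a cost, and a reward is paid for each visited node and each pair of visited nodes. If the routing is ignored, what remains is the Cardinality Constrained Quadratic Knapsack Problem (QKP). A branch-and-cut method for the QSTSP was given by Thomadsen and Stidsen (2003), and the problem arises in the design of hierarchical ring networks (Stidsen and Thomadsen, 2005).

Both ingredients have a polyhedral literature. Circuit polytopes are treated in Bauer (1997) and Bauer et al. (2002). Padberg (1989) introduced the cut and clique inequalities for the Boolean quadric polytope. Versions of that polytope with a knapsack or cardinality constraint are studied in Johnson et al. (1993), Park et al. (1996), Mehrotra (1997), and Macambira and de Souza (2000).

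The main result of Mak and Thomadsen (2006), their Theorems 4.1–4.6, gives the dimension of the QSTS polytope and five classes of its facets. We know of no other proof of it. Theirs uses three finite verifications whose details are not given: the rank of a $25\times20$ matrix, a five-node case of their Theorem 4.2, and the rank of a second 20-column matrix in their Theorem 4.5. For most classes, the coefficients of the inequality are then recovered one type at a time.

We keep their use of the indirect method (Nemhauser and Wolsey, 1988), of five-node subgraphs, and of comparisons between short cycles. The simplification has three sources.

1. We describe a cycle by its sides and its chords. A triangle has no chords, so their basic rank computation splits into two elementary steps (Lemma 4.1). The same lemma gives the first class of facets.
2. We set one coefficient to zero at the start, a standard normalization. Every proof then only has to show that coefficients vanish.
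3. A single lemma on adding a node (Lemma 4.2) does most of the work for two further classes.

The first step of Lemma 4.1 is a small case of the rank theorem for inclusion matrices (Gottlieb, 1966), and the second uses the 5-cycles of the Petersen graph. Both are proved here directly.

Section 2 defines the polytopes. Section 3 treats the QK polytope, whose inequalities are known from the literature above. Section 4 proves the main result, and uses from Section 3 only the three validity propositions. Section 5 concludes. Theorems carry the same numbers as in Mak and Thomadsen (2006).

## 2. Integer programming model and the polyhedra

Let $G=(V,E)$ be the complete graph on $n$ nodes. For $S\subseteq V$, let $\bar S=V\setminus S$, let $E(S)$ be the set of edges inside $S$, and let $\delta(S)$ be the set of edges between $S$ and $\bar S$. The edges from a node $i$ to $S$ form the set $(i,S)$. We write $x(A)=\sum_{e\in A}x_e$, and similarly for other vectors.

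The QSTSP maximizes a linear function of binary vectors $x,z\in\{0,1\}^E$ and $y\in\{0,1\}^V$ subject to

$$x(\delta(i))=2y_i,\qquad i\in V,\tag{1}$$

$$y_i+y_j-1\le z_{ij}\le\min\{y_i,y_j\},\qquad ij\in E,\tag{2}$$

$$x(\delta(S))\ge2(y_k+y_l-1),\qquad S\subset V,\ k\in S,\ l\in\bar S,\tag{3}$$

$$y(V)\le b.\tag{4}$$

The solutions are the empty cycle and the cycles with between 3 and $b$ nodes. The vector $x$ records the edges of the cycle, $y$ records its nodes, and $z_{ij}=y_iy_j$.

Let $P^{nb}_{QS}$ be the convex hull of the solutions. The *QSTS polytope* $\tilde P^{nb}_{QS}$ is its projection onto $(x,z)$. The *QK polytope* $P^{nb}_{QK}$ is the convex hull of the binary vectors $(y,z)$ satisfying (2) and (4). These correspond to the sets $U\subseteq V$ with $|U|\le b$.

A solution is *tight* for an inequality if it satisfies it with equality. The constant term of an affine function counts as one of its coefficients.

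**Lemma 2.1.** *Let $P\subseteq\mathbb R^m$ be a full-dimensional polytope, and let $g$ be a nonzero affine function with $g\ge0$ on $P$. Select one coefficient position. Suppose that $f=0$ is the only affine function that vanishes at all tight vertices and has selected coefficient zero. Then $g\ge0$ defines a facet.*

**Proof:** The affine functions vanishing on the face $F=P\cap\{g=0\}$ form a vector space of dimension $m-\dim F$. This space contains $g$, and the selected coefficient maps it injectively into $\mathbb R$. Hence $m-\dim F=1$. □

In each facet proof below we name the selected coefficient, take an affine $f$ that vanishes on the tight solutions and has that coefficient zero, and show that $f=0$.

## 3. Polyhedral results for the QK polytope

The value of an affine function at the solution $U$ is

$$f(U)=f_0+\sum_{j\in U}\alpha_j+\sum_{e\in E(U)}\beta_e .$$

We use two facts.

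**(A)** If $f$ vanishes on all sets of size at most two, then $f=0$. Indeed, sets of sizes 0, 1 and 2 give $f_0=0$, $\alpha=0$ and $\beta=0$ in turn.

**(B)** If $f$ vanishes on seven subsets of a three-node set $T$, it vanishes on the eighth. Indeed, every coefficient cancels in $\sum_{U\subseteq T}(-1)^{|U|}f(U)$.

When a set $S$ is given, we put $t=|U\cap S|$.

**Theorem 3.1.** *For $b\ge2$, the dimension of $P^{nb}_{QK}$ is $n+|E|$.*

**Proof:** By (A), no nonzero affine function vanishes on all solutions. □

**Theorem 3.2.** *For $b\ge2$, each constraint $z_e\ge0$ defines a facet of $P^{nb}_{QK}$.*

**Proof:** Select $\beta_e$. All sets of size at most two other than $e$ are tight, so the other coefficients vanish as in (A). □

**Proposition 3.1.** *For $i\in V$ and $S\subseteq V\setminus\{i\}$, the constraint*

$$z(i,S)\le y_i+z(E(S))\tag{5}$$

*is valid for $P^{nb}_{QK}$, and it is tight exactly when $t-y_i\in\{0,1\}$.*

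**Proof:** The slack is $y_i-y_it+\binom t2=\frac12(t-y_i)(t-y_i-1)$. □

**Theorem 3.3.** *For $b\ge3$ and $|S|\ge1$, constraint (5) defines a facet of $P^{nb}_{QK}$.*

**Proof:** Select $\alpha_i$. The empty set is tight, so $f(\{i\})=0$. The other non-tight sets of size at most two have the form $\{i,p\}$ with $p\notin S$, or $\{s,s'\}\subseteq S$. By (B), applied to $\{i,s,p\}$ with $s\in S$ and to $\{i,s,s'\}$, the function $f$ vanishes on these too. Apply (A). □

**Proposition 3.2.** *For $S\subseteq V$, the constraint*

$$y(S)\le1+z(E(S))\tag{6}$$

*is valid for $P^{nb}_{QK}$, and it is tight exactly when $t\in\{1,2\}$.*

**Proof:** The slack is $1+\binom t2-t=\frac12(t-1)(t-2)$. □

**Theorem 3.4.** *For $b\ge3$ and $|S|\ge2$, constraint (6) defines a facet of $P^{nb}_{QK}$.*

**Proof:** Select $f_0$, so that $f(\emptyset)=0$, and fix distinct $s,s'\in S$. For distinct $p,q\in\bar S$, fact (B) gives $f(\{p\})=0$ from $\{s,s',p\}$, and then $f(\{p,q\})=0$ from $\{s,p,q\}$. All other nonempty sets of size at most two are tight. Apply (A). □

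**Proposition 3.3.** *For $i\in V$, the constraint*

$$z(\delta(i))\le(b-1)y_i\tag{7}$$

*is valid for $P^{nb}_{QK}$, and it is tight exactly when $i\notin U$ or $|U|=b$.*

**Proof:** The slack is $y_i(b-|U|)$. □

**Theorem 3.5.** *For $2\le b\le n-1$, constraint (7) defines a facet of $P^{nb}_{QK}$.*

**Proof:** Select $\alpha_i$. By (A) on $V\setminus\{i\}$, only the coefficients $\beta_{ij}$ can be nonzero. They sum to zero over every $(b-1)$-subset of $V\setminus\{i\}$. Since $1\le b-1\le n-2$, exchanging one node of such a subset shows that they are all equal. Hence they are zero. □

## 4. Polyhedral results for the QSTS polytope

The *sides* of a cycle are its edges, and its *chords* are the other edges joining two of its nodes. Thus $x_e$ indicates a side and $z_e-x_e$ indicates a chord. Every affine function of $(x,z)$ has a unique expression $f=f_0+\sum_e a_ex_e+\sum_e d_e(z_e-x_e)$. Its value on a cycle $C$ is

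$$f(C)=f_0+\sum_{e\text{ side of }C}a_e+\sum_{e\text{ chord of }C}d_e .$$

Call an edge $e$ *null* if $a_e=d_e=0$.

In every proof below $f_0=0$. In Theorem 4.5 it is the selected coefficient, and elsewhere $f$ vanishes on the empty cycle. **We therefore assume $f_0=0$ throughout.** The aim is always to show that every edge is null.

**Lemma 4.1.** *Let $W\subseteq V$ with $|W|\ge5$. If $f$ vanishes on all triangles and 4-cycles in $W$, then every edge of $E(W)$ is null. This remains true if, for one edge $h\in E(W)$ with $d_h=0$, the 4-cycles having $h$ as a chord are exempted from the hypothesis.*

**Proof:** For distinct $p,q,r,s\in W$,

$$0=f(p,q,r)+f(p,q,s)-f(p,r,s)-f(q,r,s)=2(a_{pq}-a_{rs}).$$

So $a$ agrees on disjoint edges. As $|W|\ge5$, two edges that meet are both disjoint from some third edge. Hence $a$ is constant on $E(W)$, and any triangle shows that the constant is zero.

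The 4-cycle $(p,r,q,s)$ now gives $d_{pq}=-d_{rs}$ for any two disjoint edges other than $h$. Given an edge $e\ne h$, label five nodes of $W$ so that $e=12$ and $h$, if there is one, is $13$ or $35$. Then

$$d_{12}=-d_{34}=d_{51}=-d_{23}=d_{45}=-d_{12},$$

so $d_e=0$. □

**Lemma 4.2.** *Let $N\subseteq V$ with $|N|\ge3$ and every edge of $E(N)$ null. Let $k\in N$ and $v\notin N$. Suppose that $f$ vanishes on all triangles and 4-cycles in $N\cup\{v\}$ that contain both $v$ and $k$. If $a_{vp}=0$ for some $p\in N$, then every edge from $v$ to $N$ is null.*

**Proof:** The triangle $(v,k,q)$ gives $a_{vq}=-a_{vk}$ for each $q\in N\setminus\{k\}$. Since $a_{vp}=0$, it follows that $a_{vq}=0$ for all $q\in N$. Given $q\in N$, choose a three-node set $\{q,r,s\}\subseteq N$ containing $k$. The value of $f$ on the 4-cycle $(v,r,q,s)$ is $d_{vq}$, so $d_{vq}=0$. □

We also use an immediate observation.

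**(C)** Suppose that all edges among four nodes are null, except possibly $e$. If $f$ vanishes on two 4-cycles on these nodes, one with $e$ as a side and one with $e$ as a chord, then $e$ is null. Indeed, the two values are $a_e$ and $d_e$.

**Theorem 4.1.** *For $n\ge5$ and $b\ge4$, the dimension of $\tilde P^{nb}_{QS}$ is $2|E|$.*

**Proof:** An affine function vanishing on all solutions is zero, by Lemma 4.1 with $W=V$. □

**Proposition 4.1.** *The polytopes $\tilde P^{nb}_{QS}$ and $P^{nb}_{QS}$ have the same dimension, and their facets correspond under the substitution $y_i=\frac12x(\delta(i))$.*

**Proof:** By (1), this substitution defines an injective linear map that carries the first polytope onto the second. □

**Proposition 4.2.** *For $e\in E$, the constraint*

$$x_e\le z_e\tag{8}$$

*is valid for $\tilde P^{nb}_{QS}$, and it is tight exactly when $e$ is not a chord.*

**Proof:** The slack is the indicator of $e$ being a chord. □

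**Theorem 4.2.** *For $n\ge5$ and $b\ge4$, constraint (8) defines a facet of $\tilde P^{nb}_{QS}$.*

**Proof:** Select $d_e$ and apply Lemma 4.1 with $W=V$ and $h=e$. □

**Proposition 4.3.** *For $S\subset V$, $k\in S$ and $l\in\bar S$, the constraint*

$$x(\delta(S))\ge2z_{kl}\tag{9}$$

*is valid for $\tilde P^{nb}_{QS}$. The tight cycles are those inside $S$, those inside $\bar S$, and those through $k$ and $l$ with exactly two sides in $\delta(S)$.*

**Proof:** A cycle meeting both $S$ and $\bar S$ has at least two sides in $\delta(S)$. For any other cycle, both members of (9) are zero. □

**Theorem 4.3.** *For $b\ge4$ and $5\le|S|\le n-5$, constraint (9) defines a facet of $\tilde P^{nb}_{QS}$.*

**Proof:** Select $a_{kl}$. By Lemma 4.1, all edges inside $S$ and inside $\bar S$ are null.

Every cycle in $S\cup\{l\}$ through $k$ and $l$ is tight. So by Lemma 4.2, the edges from $l$ to $S$ are null. Exchanging the roles of $(S,k)$ and $(\bar S,l)$ shows that the edges from $k$ to $\bar S$ are null.

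Each remaining edge is $pq$ with $p\in S\setminus\{k\}$ and $q\in\bar S\setminus\{l\}$. It is null by (C), applied to the tight cycles $(k,p,q,l)$ and $(k,p,l,q)$. □

**Proposition 4.4.** *The constraints*

$$z(i,S)\le\tfrac12x(\delta(i))+z(E(S)),\qquad i\in V,\ S\subseteq V\setminus\{i\},\tag{10}$$

$$x(E(S))+\tfrac12x(\delta(S))\le1+z(E(S)),\qquad S\subseteq V,\tag{11}$$

$$z(\delta(i))\le\tfrac{b-1}2\,x(\delta(i)),\qquad i\in V,\tag{12}$$

*are valid for $\tilde P^{nb}_{QS}$. A cycle is tight for them exactly when its node set is tight for (5), (6) and (7), respectively.*

**Proof:** Substitute $y_j=\frac12x(\delta(j))$ in Propositions 3.1–3.3. □

**Theorem 4.4.** *For $b\ge4$ and $1\le|S|\le n-5$, constraint (10) defines a facet of $\tilde P^{nb}_{QS}$.*

**Proof:** The set $W=\bar S\setminus\{i\}$ has at least four nodes. Fix $p\in W$ and select $a_{ip}$.

Let $s\in S$ and $N=W\cup\{s\}$. The cycles in $N$ are tight, so every edge of $E(N)$ is null by Lemma 4.1. The cycles in $N\cup\{i\}$ through $i$ and $s$ are tight, so the edges from $i$ to $N$ are null by Lemma 4.2.

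As $s$ is arbitrary, only the edges $ss'\in E(S)$ remain. These are null by (C), since every 4-cycle on $\{i,p,s,s'\}$ is tight. □

**Theorem 4.5.** *For $b\ge5$ and $2\le|S|\le n-3$, constraint (11) defines a facet of $\tilde P^{nb}_{QS}$.*

**Proof:** Select $f_0$. Let $W$ consist of two nodes of $S$ and a set $T$ of three nodes of $\bar S$. Every nonempty cycle in $W$ is tight except the triangle $T$. We show that $f(T)=0$ as well.

Put $A=a(E(W))$ and $D=d(E(W))$. Each edge of $E(W)$ is a side of three triangles, a side of six 4-cycles, and a chord of three 4-cycles in $W$. Summing $f$ over a 5-cycle and its complementary 5-cycle gives $A+D=0$. Summing over all 4-cycles gives $6A+3D=0$. Hence $A=0$, and summing over all triangles gives $f(T)=3A=0$.

By Lemma 4.1, every edge of $E(W)$ is null. Every edge of $G$ lies in such a set $W$. □

**Theorem 4.6.** *For $n\ge6$ and $4\le b\le n-1$, constraint (12) defines a facet of $\tilde P^{nb}_{QS}$.*

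**Proof:** Select any one of the coefficients $d_{ij}$, $j\ne i$. The cycles avoiding $i$ are tight, so all edges avoiding $i$ are null by Lemma 4.1.

Put $\lambda_j=a_{ij}-d_{ij}$. Let $J$ be a $(b-1)$-subset of $V\setminus\{i\}$, and let $p,q\in J$ be distinct. A cycle on $J\cup\{i\}$ in which $i$ has neighbours $p$ and $q$ is tight, so

$$\lambda_p+\lambda_q+\sum_{j\in J}d_{ij}=0 .$$

Since $b-1\ge3$, any two nodes $p,p'\ne i$ lie in some $J$ together with a third node $q$. Thus $\lambda_p=\lambda_{p'}$, and all $\lambda_j$ have a common value $\lambda$. Since $b-1\le n-2$, exchanging one node of $J$ now shows that all $d_{ij}$ are equal. One of them is zero, so all are. Then $\lambda=0$, and every $a_{ij}$ is zero. □

*Remark 1.* Mak and Thomadsen also comment on (9) for $n<10$. For $n\ge6$ and $b\ge4$, constraint (9) defines a facet if and only if $\min\{|S|,|\bar S|\}$ is 1 or at least 5.

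If one side is a single node, (9) is an instance of (10) with a one-node set, and Theorem 4.4 applies. By Theorem 4.3 and symmetry, it remains to consider $2\le|\bar S|\le4$. The $2|\bar S|-1$ linear functions

$$\tfrac12x(\delta(q))-z_{kq}\quad(q\in\bar S),\qquad z_{lq}-z_{kq}\quad(q\in\bar S\setminus\{l\})$$

are independent, and they vanish on all tight cycles other than the nonempty cycles inside $\bar S$. On those cycles their values depend only on the node set. For $|\bar S|=2,3,4$ there are $0,1,5$ such node sets and $3,5,7$ functions. So at least two independent combinations vanish on the face, which is therefore not a facet.

This includes the case $n=6$ that they note. Their comment that the result fails for $7\le n\le9$ is correct except when one side is a single node.

## 5. Conclusion

We have reproved all the dimension and facet theorems of Mak and Thomadsen (2006) with no additional hypotheses. In side and chord coordinates, the dimension of the QSTS polytope and its first class of facets follow directly from Lemma 4.1. Two more classes follow by adding a node, one by a counting argument on five nodes, and one by exchanging nodes. None of the three rank verifications in the original proof is needed.
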